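# Enough Gray Levels Make Stochastic Relaxation Fast for Convex Pair Priors in Two Dimensions

Claude

*Autonomous unpublished manuscript*

## Abstract

The Gibbs sampler is analyzed for two-dimensional images with integer gray levels and a convex prior on differences of neighboring pixels. Let $r$ be the scale of the prior and $\sigma\ge r$ the standard deviation of the Gaussian noise, both measured in gray levels. Once $r$ exceeds an absolute constant, the relaxation time is proved to be $O(\sigma^2/r^2)$ sweeps, for every image size and every observed image, in two cases. The first is any such prior, including total variation, on unbounded levels. The second is any quadratic prior, where the levels may be clipped and pixels may be frozen. The order of the bound is attained. Above the same threshold, a quadratic prior on $q$ levels relaxes in a time bounded in terms of $q/r$ alone, for all log-concave data terms. For clipped non-quadratic priors the $O(\sigma^2/r^2)$ bound is proved under the stronger condition that $r$ exceed a constant times $\log(2\sigma/r)$. Corresponding bounds on mixing in total variation are derived.

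## 1 Introduction

Stochastic relaxation with a convex pair prior will be shown to be fast in two dimensions whenever the gray levels are fine enough on the scale of the prior. For unbounded levels, and for quadratic priors on any range of levels, the required fineness will be an absolute constant. For other priors on a clipped range it will grow logarithmically with the noise. Nothing will be assumed about the observed image.

Stochastic restoration [15] was at first confined to a handful of gray levels, because an update costs more when there are more of them. Bilbro [8] attacked this cost with a corrected approximate generator, and asked how the total computation depends on the number of levels. The answer also involves the number of sweeps, and for that number few levels are the bad case. Two levels give the Ising model, which relaxes exponentially slowly at strong coupling [23]. Real values with a smooth convex prior give a strongly log-concave posterior, for which the Gibbs sampler is fast [4]. The problem is to decide how fine a quantization inherits the good behavior.

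Let the $N$ pixels form a rectangle in $\mathbb Z^2$. Let $d$ be the maximum-norm distance, and write $i\sim j$ if $d(i,j)=1$. Given the observed image $g\in\mathbb R^N$, the posterior on $x\in\mathbb Z^N$ is

$$\pi(x)\propto\exp\Big(-V(x)-\frac{|x-g|^2}{2\sigma^2}\Big),\qquad V(x)=\sum_{i\sim j}v_{ij}(x_i-x_j)+\sum_i u_i(x_i).\tag{1}$$

Each pair is counted once. The functions $u_i:\mathbb Z\to\mathbb R\cup\{+\infty\}$ are convex and not identically infinite. They can clip the range of levels, freeze a pixel, or carry a further log-concave data term. The slope $v'(k)=v(k+1)-v(k)$ of every clique potential is assumed to obey

$$0\le v'(k+n)-v'(k)\le\frac1r\Big(1+\frac nr\Big)\qquad(k\in\mathbb Z,\ n\ge0).\tag{2}$$

Total variation, $v(k)=|k|/(2r)$, is an example. The prior is called *quadratic* if $v_{ij}(k)=\beta_{ij}k^2/2$ with $0\le\beta_{ij}\le r^{-2}$. Four cases are treated. In all of them $\sigma\ge r$, and $r_0$ is an absolute constant.

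| Case | Clique potentials | Pixel terms $u_i$ | Condition | $\kappa$ |
|---|---|---|---|---|
| A | any obeying (2) | zero | $r\ge r_0$ | $\sigma^2/r^2$ |
| B | quadratic | any convex | $r\ge r_0$ | $\sigma^2/r^2$ |
| C | quadratic | convex, infinite outside $\{0,\dots,q-1\}$ | $r\ge r_0$; $\sigma=\infty$ allowed | $\exp(75q^2/r^2)$ |
| D | any obeying (2) | any convex | $r\ge r_0\log(2\sigma/r)$ | $\sigma^2/r^2$ |

The main result, Theorem 4, is that the relaxation time is $O(\kappa)$ sweeps in each case, uniformly in $N$ and $g$. Case C needs no Gaussian likelihood, so it allows missing pixels and arbitrary linear fields.

Previous bounds that are uniform in the data mostly rest on conditions of Dobrushin's type; see [19] for a recent use on image posteriors. Such conditions ask that $r$ be large compared with $\sigma$ or $q$. Grid walks for log-concave densities [3] use a mesh that shrinks as $N$ grows. Bounds for random fields [11] rely on the randomness of the data.

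The reason to expect more in two dimensions is the roughening transition of integer-valued surfaces. Fröhlich and Spencer [13] proved that the discrete Gaussian surface is rough at high temperature. Garban and Sepúlveda [14] and Ott and Schweiger [21] obtained variance bounds that allow arbitrary shifts of the lattice, and Bauerschmidt, Park and Rodriguez [7] identified the scaling limit. These results concern equilibrium, and they do not provide the upper bounds, uniform in the external field, that are needed here. The closest dynamical result is due to Bauerschmidt and Bodineau [5], who found the order of the spectral gap for the hierarchical discrete Gaussian model.

The present argument uses no expansion in charges. It lowers the precision of the likelihood by stochastic localization and turns covariance bounds into a spectral gap, following [6, 10]. It then turns the gap into a correlation length, following Gosset and Huang [16]. That smoothing should suppress periodic terms is the basic idea of renormalization for these models, as in [5]. The new step is to follow only the derivative of the free energy under a uniform change of brightness, and to contract it by a linear recursion. Clipping is handled by duplicate variables [18] and the comparison method of Wells [9].

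The results concern sampling at a fixed temperature. They do not cover nonconvex potentials such as the truncated one in [8], and the constant $r_0$ has not been evaluated.

## 2 General theory

The posterior is embedded in the family

$$\mu_{t,h}(x)\propto\exp\big(-V(x)-t|x|^2/2+h\cdot x\big),\qquad h\in\mathbb R^N,$$

so that $\pi=\mu_{s,sg}$ with $s=\sigma^{-2}$. The precision $t$ is positive, except that $t=0$ is allowed on a finite range. Write $m(t,h)$ for the mean and $\Gamma(t,h)=\nabla_hm$ for the covariance matrix.

Let $E_i$ be conditional expectation given all pixels except $i$. The spectral gap of the Gibbs sampler is the largest $\gamma$ such that

$$\gamma\operatorname{Var}f\le\sum_i\|f-E_if\|_2^2\quad\text{for all }f.$$

Its reciprocal is the relaxation time in sweeps, when each pixel is updated at unit rate. Let $\gamma(t)$ be the infimum of the gap over $h$, and let $\chi(t)=\sup_h\|\Gamma(t,h)\|$. The letters $c,C$ denote positive absolute constants, $|\cdot|$ is the Euclidean norm, and $\mathbf 1$ is the vector of ones.

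Convexity of the $v_{ij}$ makes $\mu_{t,h}$ log-supermodular, so the FKG and Holley inequalities apply [17]. In particular

$$\Gamma_{ij}\ge0,\qquad\text{hence}\qquad\|\Gamma\|\le\max_i\sum_j\Gamma_{ij}.\tag{3}$$

Since the family is closed under changes of $h$, Taylor's formula gives

$$\log\mathbb E\,e^{\psi\cdot(x-m)}\le\chi(t)|\psi|^2/2.\tag{4}$$

### 2.1 High precision and the correlation length

**Lemma 1:** There is an absolute constant $M\ge2$ with the following property. Put $t_*=M/r^2$ and let $t_*\le t\le1$. If two images $x,x'$ are updated at pixel $i$ by the quantile coupling, the new values differ in expectation by at most $\frac1{32}\sum_{j\sim i}|x_j-x'_j|$. Moreover $\gamma(t)\ge3/4$ and $\chi(t)\le C/t$.

**Proof:** Let $p\propto e^{-\Psi}$ on $\mathbb Z$, with $\Psi(k)-tk^2/2$ convex, and let $k_0$ be a mode. The slope of $\Psi$ at $k\ge k_0$ is at least $t(k-k_0)$. Therefore

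$$p(k+n)\le p(k)\,e^{-tn(n-1)/2}\qquad(k\ge k_0,\ n\ge0),\tag{5}$$

and symmetrically on the left. The same slope bound shows that each side of $p$ is dominated in likelihood ratio by the weights $e^{-tn(n-1)/2}$. So $p$ has variance at most $C/t$.

The conditional law of a pixel has this form. Raising one neighbor by one level multiplies it by $e^{D(k)}$, where $D$ is nondecreasing with increments bounded as in Equation 2. The intermediate laws proportional to $pe^{\theta D}$, $0\le\theta\le1$, have the same form. For independent $k,k'$ drawn from one of them, the derivative of the mean in $\theta$ is

$$\tfrac12\mathbb E(k-k')(D(k)-D(k'))\le C\Big(\frac1{r\sqrt t}+\frac1{r^2t}\Big)\le\frac1{32}$$

if $M$ is large. The laws are stochastically ordered, so the first claim follows by changing the neighbors one level at a time.

A pixel has at most eight neighbors. Hence the continuous-time sampler contracts expected $\ell_1$ distance at rate $3/4$. Every bounded function on $\mathbb Z^N$ is Lipschitz, so its variance under the semigroup decays at rate at least $3/2$. The spectral theorem gives $\gamma(t)\ge3/4$. Applying this to linear functions gives $\chi(t)\le C/t$. □

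From now on $r$ is large enough that $16t_*\le1$. The next lemma is the argument of [16], with the detectability lemma of [2], written for conditional expectations.

**Lemma 2:** Suppose that $\mu_{t,h}$ has gap at least $\gamma\in(0,1]$. If $f_1,f_2\in L^2$ depend on sets of pixels at distance $D$, then

$$|\operatorname{Cov}(f_1,f_2)|\le Ce^{-cD\sqrt\gamma}\,(\operatorname{Var}f_1\operatorname{Var}f_2)^{1/2}.\tag{6}$$

There is an absolute constant $C_1$ such that, for every pixel $j$ and every $\xi\ge C_1\gamma^{-1/2}$, the matrix $\Omega=\operatorname{diag}_i\,(e^{d(i,j)/\xi})$ satisfies

$$\|\Omega^{-1}\Gamma\Omega\|=\|\Omega\Gamma\Omega^{-1}\|\le C\|\Gamma\|.\tag{7}$$

**Proof:** Divide the pixels into four classes by the parities of their coordinates, and number them class by class. Let $K=E_N\cdots E_1$. For $f$ of mean zero put $f^{(j)}=E_j\cdots E_1f$.

The quantity $\|(I-E_i)f^{(j)}\|_2$ vanishes at $j=i$. At a later step it cannot increase if $j\not\sim i$, because $E_i$ and $E_j$ commute. If $j\sim i$ it increases by at most $\|f^{(j)}-f^{(j-1)}\|_2$. Therefore

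$$\gamma\|Kf\|_2^2\le\sum_i\|(I-E_i)Kf\|_2^2\le64\sum_j\|f^{(j)}-f^{(j-1)}\|_2^2=64\big(\|f\|_2^2-\|Kf\|_2^2\big).$$

On functions of mean zero, the spectrum of $K^*K$ thus lies in $[0,(1+\gamma/64)^{-1}]$.

One application of $K^*K$ enlarges the set on which a function depends by a distance of at most 8. If $8n<D$, the only factors $E_i$ that act nontrivially in $(K^*K)^nf_2$ leave $f_1$ fixed. So $\langle f_1,P(K^*K)f_2\rangle=\langle f_1,f_2\rangle$ for every polynomial $P$ of degree $n<D/8$ with $P(1)=1$.

Center $f_1,f_2$ and take $P(z)=T_n((1+\gamma/64)z)/T_n(1+\gamma/64)$, where $T_n$ is the Chebyshev polynomial. On the above spectrum $|P|\le2(1+\sqrt\gamma/8)^{-n}$. This proves Equation 6.

Now split the pixels into the shells $n\xi\le d(i,j)<(n+1)\xi$. By Equation 6, the block of $\Omega^{-1}\Gamma\Omega$ between shells whose indices differ by $n\ge1$ has norm at most $C\|\Gamma\|\exp(n+1-c(n-1)\xi\sqrt\gamma)$. Diagonal blocks have norm at most $e^2\|\Gamma\|$. For large $C_1$ these bounds sum over $n$ to $C\|\Gamma\|$, which gives Equation 7. □

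### 2.2 Lowering the precision

Draw $X$ from $\mu_{s,h}$ and let $B$ be an independent standard Brownian motion in $\mathbb R^N$. For $\lambda\ge s$ put

$$h_\lambda=h+(\lambda-s)X+B_{\lambda-s}.\tag{8}$$

By Bayes' rule, the law of $X$ given this path up to time $\lambda$ is $\mu_{\lambda,h_\lambda}$. This is stochastic localization [10]. The path solves

$$dh_\lambda=m(\lambda,h_\lambda)\,d\lambda+dW_\lambda\tag{9}$$

for a Brownian motion $W$. For bounded $f$, the conditional mean $P_\lambda$ of $f(X)$ obeys $dP_\lambda=\operatorname{Cov}_\lambda(f,x)\cdot dW_\lambda$. The following consequences are known [1, 6, 10], and their short proofs are included.

**Lemma 3:** Let $s<t$. Then

$$1/\chi(s)\ge1/\chi(t)-(t-s).\tag{10}$$

If $\chi$ is bounded on $[s,t]$ and $\Lambda=\exp\int_s^t\chi$, then $\gamma(s)\ge\gamma(t)/\Lambda$. Also, for bounded $f$ (nonnegative in the case of entropy),

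$$\operatorname{Var}_{s,h}f\le\Lambda\,\mathbb E\operatorname{Var}_{t,h_t}f,\qquad\operatorname{Ent}_{s,h}f\le\Lambda\,\mathbb E\operatorname{Ent}_{t,h_t}f.\tag{11}$$

**Proof:** Put $\delta=t-s$ and suppose $\delta\chi(t)<1$, since Equation 10 is otherwise trivial. The negative logarithm of the density of $h_t$ has Hessian $I/\delta-\Gamma(t,\cdot)$. By the Brascamp–Lieb inequality, the covariance of $h_t$ is at most $(1/\delta-\chi(t))^{-1}I$. That covariance equals $\delta^2\Gamma(s,h)+\delta I$, and Equation 10 follows.

By Itô's formula, $\mathbb E\operatorname{Var}_\lambda f$ decreases at rate $\mathbb E|\operatorname{Cov}_\lambda(f,x)|^2$, and $\mathbb E\operatorname{Ent}_\lambda f$ decreases at rate $\mathbb E[|\operatorname{Cov}_\lambda(f,x)|^2/(2P_\lambda)]$. The Cauchy–Schwarz inequality bounds $|\operatorname{Cov}_\lambda(f,x)|^2$ by $\chi(\lambda)\operatorname{Var}_\lambda f$. Equation 4 and the variational formula for entropy bound it by $2\chi(\lambda)P_\lambda\operatorname{Ent}_\lambda f$. Integration gives Equation 11.

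Finally, $\|f-E_if\|_2^2$ is an expected conditional variance, which cannot increase on average under further conditioning on $h_t$. Together with Equation 11 this gives the bound on the gap. □

A *ladder* is a sequence $t_k=4^{-k}t_0$ with $4t_*\le t_0<16t_*$. Every $t\in(0,t_*]$ is a rung $t_k$, $k\ge1$, of some ladder.

**Lemma 4:** Let $k\ge0$. Suppose that $\chi(t_l)\le(1+\epsilon_l)/t_l$ for $1\le l\le k$, where $\epsilon_l\ge0$ and $\sum_l\epsilon_l\le1/8$. Then for $t_{k+1}\le t\le t_0$,

$$\chi(t)\le C/t,\qquad\exp\int_t^{t_0}\chi\le Ct_0/t,\qquad\gamma(t)\ge ct/t_0.$$

**Proof:** Lemma 1 covers $[t_1,t_0]$. On $[t_{l+1},t_l]$, Equation 10 gives $1/\chi(t)\ge t-\epsilon_lt_l\ge t(1-4\epsilon_l)$, so that $\chi(t)\le(1+8\epsilon_l)/t$. Integrate and apply Lemma 3. □

Lemmas 2 and 4 give a correlation length of order $2^k$ near the rung $t_k$. They do so one rung further down than their hypothesis reaches, which makes an induction possible.

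### 2.3 Unbounded gray levels

For real-valued pixels and $u_i=0$, adding a constant to the data adds the same constant to the posterior mean. Every row of $\Gamma$ then sums to exactly $1/t$. For integer pixels only integer constants can be added in this way. The following theorem recovers the identity up to a bounded error.

**Theorem 1:** There is an absolute constant $r_1$ such that, if all $u_i=0$ and $r\ge r_1$, then

$$\Big|\sum_j\Gamma_{ij}(t,h)-\frac1t\Big|\le\frac{r^2}2$$

for every $0<t\le t_*$, every $h$ and every pixel $i$.

**Proof:** Define

$$\Phi_{t,j}(h)=t\,m_j(t,h)-h_j,\qquad S_t=\sum_j\Phi_{t,j},$$

so that

$$\partial_iS_t=t\sum_j\Gamma_{ij}-1.\tag{12}$$

Call a function *$t$-periodic* if it is unchanged by $h\mapsto h+t\mathbf 1$. Since $V(x+\mathbf 1)=V(x)$, each $\Phi_{t,j}$ is $t$-periodic, and so is

$$Z(h)=\sum_x\exp\big(-V(x)-t|x-h/t|^2/2\big).$$

The derivative of $\log Z(h+\theta t\mathbf 1)$ in $\theta$ is $S_t(h+\theta t\mathbf 1)$. Hence $S_t$ has mean zero over every period.

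Fix a ladder and define two linear operators,

$$Q_kF(h)=F(h)-\int_0^1F(h+\theta t_k\mathbf 1)\,d\theta,\qquad\mathcal T_kF(h)=\mathbb E\,F(h_{t_k}).$$

In the second, the path of Equation 8 starts from $h$ at time $t_{k+1}$. Adding $t_{k+1}\mathbf 1$ to $h$ adds $\mathbf 1$ to $X$ and $t_k\mathbf 1$ to $h_{t_k}$. So $\mathcal T_k$ maps $t_k$-periodic functions to $t_{k+1}$-periodic functions. Taking expectations in Equation 8 gives $\mathcal T_kS_{t_k}=S_{t_{k+1}}$, and it was just shown that $Q_kS_{t_k}=S_{t_k}$.

Now set

$$F_{0,j}=Q_0\Phi_{t_0,j},\qquad F_{k+1,j}=Q_{k+1}\mathcal T_kF_{k,j}.$$

Each $F_{k,j}$ is $t_k$-periodic with mean zero over every period, and

$$S_{t_k}=\sum_jF_{k,j}.\tag{13}$$

Let $\xi_k=2^k\xi_0$, where $\xi_0\ge1$ is an absolute constant. It is chosen so that Equation 7 holds with $\xi=\xi_k$ throughout $[t_{k+1},t_k]$ whenever the conclusion of Lemma 4 holds there. Put

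$$\Omega_{k,j}=\operatorname{diag}_i\,(e^{d(i,j)/\xi_k}),\qquad b_k=\max_j\sup_h|\Omega_{k,j}\nabla F_{k,j}(h)|.$$

The operators $Q_k$ at most double such norms. Since $\nabla\Phi_{t,j}=(t\Gamma-I)e_j$, Lemmas 1 and 2 give $b_0\le C$.

It will be shown by induction that, for $k\ge1$,

$$b_k\le Cr^{-1/2}b_{k-1},\qquad\sup_{i,h}|\partial_iS_{t_k}|\le\epsilon_k:=4^{-k}/4.\tag{14}$$

Let $k\ge0$ and assume this at the rungs $1,\dots,k$. By Equations 3 and 12, Lemma 4 applies. Fix $j$ and write $F=F_{k,j}$, $G=\mathcal T_kF$ and $\Omega=\Omega_{k,j}$. Three estimates are needed.

*The function $F$ is small.* It vanishes somewhere on each period, so by the Cauchy–Schwarz inequality

$$\sup|F|\le t_k\sup_h\sum_i|\partial_iF|\le t_kb_k\Big(\sum_ie^{-2d(i,j)/\xi_k}\Big)^{1/2}\le Ct_k\xi_kb_k.$$

The last step uses two dimensions.

*The gradient of $G$ is small.* Put $\delta=t_k-t_{k+1}$. Differentiating the joint density of $X$ and $h_{t_k}$ with respect to $h$ gives

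$$\nabla G=\mathbb E\big[F(h_{t_k})\,(X-m(t_{k+1},h)+B_\delta/\delta)\big].$$

The vector in parentheses has mean zero and covariance of norm at most $\chi(t_{k+1})+1/\delta\le C/t_k$. Since $\sqrt{t_k}\,\xi_k=\sqrt{t_0}\,\xi_0\le C/r$, it follows that

$$|\nabla G|\le Ct_k^{-1/2}\sup|F|\le Cb_k/r.\tag{15}$$

*The gradient of $G$ is localized.* The drift in Equation 9 is Lipschitz on $[t_{k+1},t_k]$. The derivative $J_\lambda$ of the solution with respect to its starting point solves $\dot J=\Gamma(\lambda,h_\lambda)J$, starting from $I$. By Equation 7 and Gronwall's inequality,

$$\|\Omega^{-1}J_{t_k}\Omega\|\le\exp\int_{t_{k+1}}^{t_k}\frac C\lambda\,d\lambda\le C.$$

Since $\nabla G=\mathbb E[J_{t_k}^{\mathsf T}\nabla F(h_{t_k})]$, this gives

$$|\Omega\nabla G|\le Cb_k.\tag{16}$$

The weight at the next rung is $\Omega_{k+1,j}=\Omega^{1/2}$. Equations 15 and 16 therefore combine to give

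$$|\Omega_{k+1,j}\nabla G|^2\le|\nabla G|\,|\Omega\nabla G|\le Cb_k^2/r.$$

Applying $Q_{k+1}$ proves the first half of Equation 14 at rung $k+1$. By Equation 13,

$$|\partial_iS_{t_{k+1}}|\le b_{k+1}\sum_je^{-d(i,j)/\xi_{k+1}}\le C\,4^{k+1}(Cr^{-1/2})^{k+1}.$$

No constant here depends on $k$ or $r$. If $r_1$ is large, the right side is at most $\epsilon_{k+1}$ for every $k\ge0$. This completes the induction.

Finally $\epsilon_k/t_k=1/(4t_0)\le r^2/2$, so Equation 12 gives the theorem. □

### 2.4 Clipped gray levels

Pixel terms destroy the periodicity used above. For a quadratic prior they can be removed by a comparison that loses nothing in the leading term. The second part of the next theorem shows that a bounded range acts as a small precision. For a real-valued field this effect goes back to McBryan and Spencer [20].

**Theorem 2:** Let the prior be quadratic, let the $u_i$ be arbitrary convex functions, and let $r\ge\sqrt2\,r_1$. Then for all $h$ and $i$,

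$$\sum_j\Gamma_{ij}(t,h)\le\frac1\tau+\frac{r^2}2$$

in each of the following situations:

1. $0<t\le t_*$ and $\tau=t$.
2. Every $u_i$ is infinite outside $\{0,\dots,q-1\}$, $t\ge0$, and $\tau=r^{-2}\exp(-75q^2/r^2)$.

**Proof:** Let $X,X'$ be independent samples of $\mu_{t,h}$. Put $a=X+X'$ and $\varphi=X-X'$, so that $\Gamma_{ij}=\frac12\mathbb E\varphi_i\varphi_j$. Given $a$, the field $h$ cancels, and $\varphi\in a+2\mathbb Z^N$ has weight

$$\exp\Big(\frac12\sum_{i\sim j}\beta_{ij}\varphi_i\varphi_j\Big)\prod_i\nu_i(\varphi_i)\,\omega_i(\varphi_i).\tag{17}$$

Here $\nu_i(k)=\exp(-\beta_ik^2/4)$ with $\beta_i=\sum_{j\sim i}\beta_{ij}\le8/r^2$, and

$$\omega_i(k)=\exp\Big(-\frac{tk^2}4-u_i\Big(\frac{a_i+k}2\Big)-u_i\Big(\frac{a_i-k}2\Big)\Big).$$

By convexity, $e^{tk^2/4}\omega_i(k)$ is even and nonincreasing in $|k|$.

Compare this with the law of $\tilde\varphi$ obtained by replacing each $\omega_i$ by $\tilde\omega(k)=e^{-\tau k^2/4}$. Writing $\tilde\varphi=2z-a$, the image $z\in\mathbb Z^N$ has weight

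$$\exp\Big(-\sum_{i\sim j}\beta_{ij}\big(z_i-z_j-\tfrac{a_i-a_j}2\big)^2-\tau|z-a/2|^2\Big).$$

This is a model without pixel terms, with precision $2\tau$ and scale $r/\sqrt2$. By symmetry $\tilde\varphi$ has mean zero. Theorem 1 therefore gives

$$\frac12\sum_j\mathbb E\tilde\varphi_i\tilde\varphi_j=2\sum_j\operatorname{Cov}(z_i,z_j)\le\frac1\tau+\frac{r^2}2.$$

It remains to prove that $\mathbb E[\varphi_i\varphi_j\mid a]\le\mathbb E\tilde\varphi_i\tilde\varphi_j$.

Following Wells [9], write the difference as a sum over pairs $(\tilde\varphi,\varphi)$, and put $\zeta^\pm=\tilde\varphi\pm\varphi$. Then

$$\tilde\varphi_i\tilde\varphi_j-\varphi_i\varphi_j=\tfrac12(\zeta_i^+\zeta_j^-+\zeta_i^-\zeta_j^+),\qquad\tilde\varphi_i\tilde\varphi_j+\varphi_i\varphi_j=\tfrac12(\zeta_i^+\zeta_j^++\zeta_i^-\zeta_j^-).$$

Expand the two exponentials from Equation 17. The series converges absolutely, because the factors $\nu_i$ dominate the interaction and $\tilde\omega,\omega_i$ have all moments. Its coefficients are nonnegative. So it suffices to show, at each pixel and for all integers $n,n'\ge0$, that

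$$\sum_{k,l}R(k,l)\,\nu(k)\nu(l)\,\tilde\omega(k)\omega(l)\ge0,\qquad R(k,l)=(k+l)^n(k-l)^{n'},$$

where $k,l$ run over one parity class.

The sum vanishes by symmetry if $n+n'$ is odd, and its terms are nonnegative if $n,n'$ are even. If both are odd, $R$ is antisymmetric and has the sign of $k^2-l^2$. The sum then equals

$$\sum_{|k|>|l|}R(k,l)\,\nu(k)\nu(l)\,\big[\tilde\omega(k)\omega(l)-\tilde\omega(l)\omega(k)\big].\tag{18}$$

In situation 1 every bracket is nonnegative, because $\omega/\tilde\omega$ is nonincreasing in $|k|$.

In situation 2, $\omega$ vanishes beyond $q$, so only $|l|\le q$ contributes. The bracket is at least $\omega(l)\big(\tilde\omega(k)-1_{\{|k|\le q\}}\big)$. Fix $l$, and measure this lower bound for the terms of Equation 18 in units of $(2q)^{n+n'}\nu(l)\omega(l)$.

- There are at most $2q$ terms with $|k|\le q$, and each is at least $-\tau q^2/4$.
- There are at least $q$ terms with $3q\le k\le5q$, and each is at least $\exp(-50q^2/r^2-25\tau q^2/4)$.
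- All other terms are nonnegative.

The choice of $\tau$ ensures $\tau q^2\le\frac1{25}\exp(-50q^2/r^2)$. So the second group outweighs the first. □

For non-quadratic priors the conditional law of $\varphi$ no longer has the form of Equation 17. A weaker conclusion can still be drawn from the slow variation of $\Gamma$ with brightness.

**Theorem 3:** There is an absolute constant $r_2$ with the following property. Let the $v_{ij}$ obey Equation 2 and let the $u_i$ be arbitrary convex functions. If $\sigma\ge r\ge r_2\log(2\sigma/r)$ and $s=\sigma^{-2}$, then

$$\chi(s)\le C\sigma^2,\qquad\exp\int_s^{t_*}\chi\le C\sigma^2/r^2.$$

**Proof:** Under $\mu_{t,h+t\mathbf 1}$, the image $x-\mathbf 1$ has the law $\mu_{t,h}$ with each $u_i$ replaced by $u_i(\cdot+1)$. By convexity and Holley's inequality, that law is stochastically smaller than $\mu_{t,h}$. So $m_i(t,h+t\mathbf 1)-m_i(t,h)\le1$. These differences are the row sums of a symmetric nonnegative matrix, and so

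$$\Big\|\int_0^1t\,\Gamma(t,h+\theta t\mathbf 1)\,d\theta\Big\|\le1.\tag{19}$$

Suppose that the conclusion of Lemma 4 holds at $t$. Cut the image into square cells of side $\ell=\lceil(t_0/t)^{1/2}\rceil$, truncated at the edges. For a vector $\psi$ and a cell $A$, let $\psi_A$ be the restriction of $\psi$ to $A$. Then

$$\frac d{d\theta}\,\psi^{\mathsf T}\Gamma(t,h+\theta t\mathbf 1)\psi=t\sum_{A,A',A''}\mathbb E\big[(\psi_A\cdot\bar x)(\psi_{A'}\cdot\bar x)(\mathbf 1_{A''}\cdot\bar x)\big],$$

where $\bar x$ is the centered image.

Let $n$ be the largest distance, counted in cells, among $A,A',A''$. One of the three is at distance at least $n/2$ from both others. The expectation is the covariance of that factor with the product of the other two. By Equation 6, and by Equation 4 for the fourth moments, it is at most

$$Ce^{-cn}\chi(t)^{3/2}\,\ell\,|\psi_A|\,|\psi_{A'}|$$

in absolute value. Summing over the cells gives $C\chi(t)^{3/2}\ell|\psi|^2$. So the derivative of $t\Gamma$ in $\theta$ has norm at most $C\sqrt t\,\ell\le C/r$. With Equation 19 this yields

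$$t\chi(t)\le1+C/r.\tag{20}$$

Choose a ladder with $s=t_{k_*}$, so that $1\le k_*\le C\log(2\sigma/r)$. If $r_2$ is large, the error $C/r$ in Equation 20 is at most $1/(8k_*)$. Lemma 4 with $\epsilon_l=1/(8k_*)$ and Equation 20 can then be applied alternately down to rung $k_*$. Lemma 4 gives the result. □

## 3 Application to Bayesian image restoration

Take $r_0$ large enough for Theorems 1 to 3, and put $s=\sigma^{-2}$. In each of Cases A to D,

$$\chi(s)\le C\kappa r^2,\qquad\exp\int_s^{t_*}\chi\le C\kappa.\tag{21}$$

In Cases A and B this follows from $\chi(t)\le1/t+r^2/2$. In Case C it follows from $\chi(t)\le\min(1/t,1/\tau)+r^2/2$ with $\tau=1/(\kappa r^2)$. Case D is Theorem 3.

### 3.1 Algorithm

The algorithm is the ordinary Gibbs sampler. The relaxation time refers to updates at unit rate, as in Section 2. The bound on total variation refers to sweeps that visit the pixels in a fixed order, such as a raster scan.

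**Theorem 4:** In each of Cases A to D, for every $N$ and every $g$, the relaxation time is at most $C\kappa$.

Let the sweeps start from an image $x^0$ with $\pi(x^0)>0$, put $H=\log(1/\pi(x^0))$, and let $0<\eta<1/2$. The distance from $\pi$ in total variation is at most $\eta$ after

$$C\kappa\log^2\big(N\kappa r(2+H)/\eta\big)$$

sweeps. If the prior is quadratic and all levels lie in $\{0,\dots,q-1\}$, then $H$ may be replaced by $CNq^2/r^2$ for every such starting image.

**Proof:** The first claim follows from Lemma 1, Lemma 3 and Equation 21.

The second is proved by comparison with a two-stage chain, through the censoring argument of Peres and Winkler [22]. A similar comparison is made in [12]. Let $\Pi$ be the joint law of $X\sim\pi$ and $Y=h_{t_*}$ from Equation 8. Given $X$, the $Y_i$ are independent and $Y_i$ depends only on $X_i$. Given $Y$, the law of $X$ is $\mu_{t_*,Y}$. The density of $\Pi$ is log-supermodular.

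*The two-stage chain.* Let $\mathcal R$ draw $Y$ given $X$, and then a new $X$ given $Y$. For a density $f$ with respect to $\pi$,

$$\operatorname{Ent}f=\operatorname{Ent}\mathbb E[f\mid Y]+\mathbb E\operatorname{Ent}(f\mid Y).$$

By Equations 11 and 21 and the data processing inequality, $\mathcal R$ contracts relative entropy by a factor $1-1/(C\kappa)$.

Let $\nu$ have density at most $e^H$ with respect to $\pi$. Every kernel that preserves $\pi$ preserves this bound. By Equations 4 and 21, any law with this bound satisfies

$$\mathbb E\big(\psi\cdot(x-m)\big)^2\le C\kappa r^2(1+H)|\psi|^2,\tag{22}$$

where $m$ is now the mean of $\pi$.

Let $\tilde{\mathcal R}$ replace the second stage by $n_2$ Gibbs sweeps for $\mu_{t_*,Y}$, started from the current image. It also preserves $\pi$. Couple these sweeps to sweeps started from an exact sample of $\mu_{t_*,Y}$. By Lemma 1, each sweep divides the largest expected difference at a pixel by at least 4. Equation 22 bounds the initial differences. Telescoping over $n_1$ steps and using Pinsker's inequality gives

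$$\|\nu\tilde{\mathcal R}^{n_1}-\pi\|_{TV}\le Cn_1N^24^{-n_2}\big(\kappa r^2(1+H)\big)^{1/2}+\big(He^{-n_1/(C\kappa)}\big)^{1/2}.$$

Put $\phi(x)=\sum_i(x_i-m_i)$ and $L=\log(N\kappa r(2+H)/\eta)$. Take $n_1=\lceil C\kappa L\rceil$ and $n_2=\lceil CL\rceil$ with a large constant. The last display, Equation 22 and the Cauchy–Schwarz inequality then give

$$|\mathbb E\phi|\le\eta/2\quad\text{under }\nu\tilde{\mathcal R}^{n_1}.\tag{23}$$

*Comparison with the Gibbs sampler.* For a set $A$ of coordinates of $(X,Y)$, let $E_A$ be conditional expectation under $\Pi$ given the other coordinates. These operators are self-adjoint and preserve increasing functions. If $A'\subset A$ and $f_1,f_2$ are increasing, the FKG inequality for the conditional laws gives

$$\langle E_Af_1,f_2\rangle\le\langle E_{A'}f_1,f_2\rangle.$$

Consider any sequence of block updates started from an increasing density. It follows that shrinking a block can only raise the final mean of $\phi$.

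Updating the block $\{X_i,Y_i\}$ acts on $X$ as the Gibbs update for $\pi$. Take $n_1$ groups of $n_2+1$ sweeps of such updates. In each group, shrink the blocks to $\{Y_i\}$ in the first sweep and to $\{X_i\}$ in the others. Each group then acts on $X$ as $\tilde{\mathcal R}$.

Let $\nu^+$ and $\nu^-$ be $\pi$ conditioned on $x\ge x^0$ and on $x\le x^0$. Their densities are monotone and at most $e^H$. By Equation 23, after $n_1(n_2+1)$ Gibbs sweeps the mean of $\phi$ is at most $\eta/2$ when started from $\nu^+$. By the same argument it is at least $-\eta/2$ when started from $\nu^-$.

Under the quantile coupling, these two chains enclose both the chain started from $x^0$ and a stationary chain. Since gray levels are integers, the two outer chains differ with probability at most the difference of their means of $\phi$. That difference is at most $\eta$.

For the last claim, let $\nu^\pm$ be the laws after one sweep from the largest and the smallest admissible images. Their densities are monotone, and they enclose all other starts. Each quadratic clique energy lies between $0$ and $q^2/r^2$. So $\pi$ and $\nu^\pm$ are all within a factor $\exp(CNq^2/r^2)$ of the product law defined by the single-pixel terms. □

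The starting image enters only through $\log(2+H)$. For example, in Case A with even potentials and data in $[0,q]$, rounding the observed image gives $H\le CN(q^2/r^2+\log2\sigma)$. No other initialization is needed.

### 3.2 Dependence on the generator

Bilbro [8] observed experimentally that restoration time grows about linearly with the width of the generator. He used a wide Gaussian to imitate the uniform generator of the Metropolis procedure. For that uniform generator and a convex prior, the linear law can now be proved.

Let each pixel, at unit rate, propose a change drawn uniformly from $\{-w,\dots,w\}$ and accept it by the Metropolis rule. One update takes a constant number of evaluations of the clique potentials.

**Theorem 5:** In Case A, for every integer $w\ge r$, this chain has relaxation time at most $Cw\sigma^2/r^3$.

Suppose in addition that $N\ge2$ and $v_{ij}(k)=k^2/(2r^2)$ for all neighbors. Then for every $g$ its relaxation time is at least $cw\sigma^2/r^3$, and that of the Gibbs sampler is at least $c\sigma^2/r^2$.

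**Proof:** Let $p$ be the conditional law of one pixel under $\mu_{t_*,h}$. First it is shown that

$$\operatorname{Var}_pf\le\frac Cr\sum_{|k-k'|\le r}\min(p(k),p(k'))\,(f(k)-f(k'))^2.\tag{24}$$

Partition $\mathbb Z$ into consecutive intervals $I_n$ of $2\lfloor r/5\rfloor+1$ levels, with $I_0$ centered on a mode. Points of adjacent intervals are within $r$ of each other. By Equation 2, $p\ge c\max p$ on $I_0$. Let $K_n$ be independent and uniform on $I_n$, and bound the variance by

$$\sum_kp(k)\,\mathbb E(f(k)-f(K_0))^2.$$

The terms with $k\in I_0$ are already of the required form. For $k\in I_n$ with $n\ge1$, use the path $k,K_{n-1},\dots,K_0$. Apply the Cauchy–Schwarz inequality with weight $(n-l+1)^2$ on the step from $I_l$ to $I_{l-1}$. The first step is of the required form. For $l\ge1$, Equation 5 gives

$$\sum_{n>l}(n-l+1)^2p(I_n)\le Cr\min_{I_l}p,$$

and each pair in $I_l\times I_{l-1}$ is used with probability at most $C/r^2$. So the later steps are also of the required form. Negative $n$ is treated in the same way, which proves Equation 24.

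The Dirichlet form of the Metropolis chain for a law $\mu$ is

$$\mathcal E_\mu(f)=\frac1{2(2w+1)}\sum_{i,x}\sum_{|k|\le w}\min\big(\mu(x),\mu(x+ke_i)\big)\big(f(x)-f(x+ke_i)\big)^2.$$

Lemma 1 and Equation 24 give $\operatorname{Var}_\mu f\le C(w/r)\,\mathcal E_\mu(f)$ for every $\mu=\mu_{t_*,h}$. The form is concave in $\mu$, and $\pi$ is the average of the laws $\mu_{t_*,h_{t_*}}$. Equations 11 and 21 therefore give $\operatorname{Var}_\pi f\le C\kappa(w/r)\,\mathcal E_\pi(f)$, which is the upper bound.

For the lower bounds take $f=\sum_ix_i$. By Theorem 1 its variance is at least $N\sigma^2/2$. Each conditional law under $\pi$ is a discrete Gaussian with precision between $r^{-2}$ and $9r^{-2}$. So the Dirichlet form of $f$ is at most $CNr^3/w$ for the Metropolis chain, and at most $CNr^2$ for the Gibbs sampler. □

### 3.3 Dependence on the number of gray levels

Fix the prior and the noise in physical units of intensity, and divide the unit of intensity into $q$ levels. Then $r$ and $\sigma$ are both proportional to $q$, and $\kappa$ does not depend on $q$. The condition $r\ge r_0$ becomes a lower bound on $q$ that involves only the prior.

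Above that bound, in Cases A to C, the relaxation time stays bounded however much the quantization is refined. In Case A, Theorem 5 with $w=\lceil r\rceil$ shows that the work per pixel in one relaxation time also stays bounded. A generator that ranges over all $q$ levels has $w/r$ independent of $q$ as well, so it loses only the factor $w/r$.

Some threshold is unavoidable. With $q=2$, no data terms and small $r$, Case C would be the low-temperature Ising model, whose relaxation time grows exponentially with the side of the image [23]. With $r\ge r_0$, by contrast, Theorem 4 and Equation 6 give exponential decay of correlations on the length $\sqrt\kappa$, for every $q$ and every choice of convex pixel terms.

## 4 Conclusion

In two dimensions, a fixed number of gray levels per scale of the prior makes the relaxation time of the Gibbs sampler independent of the image size and of the data. This has been proved for all convex pair priors obeying Equation 2 on unbounded levels, and for quadratic priors on any range.

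Three questions remain. For clipped non-quadratic priors, including clipped total variation, the threshold proved here still contains $\log(2\sigma/r)$, and it is not known whether that factor is needed. The constant $r_0$ obtained from the proof is large, so no claim is made for any particular bit depth. Finally, nonconvex edge-preserving potentials lose the positivity in Equation 3 and will need a different argument.
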